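# On the Limits of Variance Reduction in Nonconvex SVGD

Claude

*Autonomous unpublished manuscript*

## 1 Setup

$$F=\frac1n\sum_{i=1}^n f_i,\qquad \pi\sim e^{-F},\qquad \sigma_i\sim e^{-f_i},\qquad k_x=k(x,\cdot)$$

$$g_i(\mu)=S_\mu\nabla\log\frac{\mu}{\sigma_i}:=\int\big(k_x\nabla f_i(x)-\nabla_xk_x\big)\,\mu(dx)$$

$$g=\frac1n\sum_{i=1}^n g_i,\qquad \mathrm{KSD}(\mu|\pi)=\|g(\mu)\|_H,\qquad \ell=\log(1/\epsilon)$$

Here $H$ is the RKHS of vector fields on $\mathbb R^d$ with scalar kernel $k$. The letters $c,C$ denote absolute constants, and $C_\beta$ depends only on $\beta$.

L. Sun's note "On Nonconvex SVGD" (2021) applies the PAGE estimator to the $g_i$ for a sub-Gaussian target. Its key inequality points to a cost of order $\sqrt n\,\epsilon^{-2}$ for $\mathrm{KSD}\le\epsilon$, in place of the full-batch cost $n\epsilon^{-2}$. We determine how far this rate and this tail assumption can be improved.

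**Instances.** For $0<\beta\le2$ and $\Delta\ge1$, the class $\mathcal C(\beta,\Delta)$ consists of all $(f_1,\dots,f_n,k,\mu_0)$ satisfying the following.

- **(A1)** Each $\nabla f_i$ is 1-Lipschitz and $\mu_0$-integrable, and $|\nabla f_i(0)|\le1$.
- **(A2)** $k\in C^4$, $k(x,x)\le4$, $\operatorname{tr}\nabla^2_{1,2}k(x,x)\le1$, and the partial derivatives of orders 1 to 4 are bounded by 1.
- **(A3)** $d\le\Delta$ and $KL(\mu_0|\pi)\le\Delta$.
- **(A4)** $\log\int e^{|x|^\beta/\Delta}\pi(dx)\le\Delta$.

Sun's tail assumption, which gives the $T_1$ inequality, is the case $\beta=2$.

**Methods.** Fix any $1\le R<\infty$. A *transport method* knows $k$ and $\mu_0$. At query $t=1,\dots,N$ it chooses $s<t$, a field $v_t$ with $\|v_t\|_H\le R$, and an index $i_t$. It forms $\mu_t=(I+v_t)_\#\mu_s$ and receives $g_{i_t}(\mu_t)$ exactly. It outputs one of $\mu_1,\dots,\mu_N$. The choices may be random and may depend in any measurable way on the past. There is no span condition.

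**Result.** Let $\epsilon$ be small, $\Delta=C_\beta\ell^3$ and $n\le\epsilon^{-2}\ell^{-10}$. Up to powers of $\ell$, the worst-case number of queries that transport methods need on $\mathcal C(\beta,\Delta)$ is

$$\sqrt n\,\epsilon^{-2}\quad\text{if }1\le\beta\le2,\qquad\qquad n\,\epsilon^{-2}\quad\text{if }0<\beta<1 .$$

So the PAGE rate is optimal, and sub-Gaussian tails can be relaxed to exponential tails. For every smaller tail exponent the whole gain from variance reduction disappears, although each $f_i$ is still 1-smooth.

The worst case includes the choice of $k$ and $\mu_0$. The first lower bound uses a very wide Gaussian kernel. The second uses a rank-one kernel and a $\mu_0$ with infinite mean. Methods that mix or reweight iterates, inject noise, or evaluate $\nabla f_i$ at single points are not covered.

**Earlier work.** For full-batch SVGD, Salim, Sun and Richtárik (arXiv:2106.03076) assume $T_1$, and Sun, Karagulyan and Richtárik (arXiv:2206.00508) generalize that assumption. Liu, Ghosh, Lu and Nowicki (arXiv:2612.41400) remove tail assumptions altogether. Theorem 3 shows that this removal cannot be carried over to variance reduction.

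In Euclidean optimization, Peng, Tang and Jia (arXiv:2609.00045) prove the lower bound $\sqrt n\,\epsilon^{-2}$ for individually smooth sums in unrestricted dimension. For $n=1$ on the whole space, the exponent 2 holds already for $d\ge7$ (Zhou, Liu and Suzuki, arXiv:2612.39689), and up to logarithms for $d\ge6$ (arXiv:2612.42959). Chewi, Gerber, Lee and Lu (arXiv:2210.02482) transfer optimization lower bounds to sampling in Fisher information.

Our reduction needs more than these statements. Localizing $\mu_0$ costs about $d\ell$ in KL, so the dimension must be small, and (A4) forces us to confine the hard region. Lemma 2 gives the factor $\sqrt n$, polylogarithmic dimension and confinement together. On a cube of fixed dimension the exponent is below 2 (Vavasis; see Bubeck and Mikulincer, arXiv:2001.02968), which is why we let $d$ grow.

## 2 PAGE

We use Sun's version of the estimator of Li, Bao, Zhang and Richtárik (arXiv:2008.10898), with clipped steps. Start from $\hat g_0=g(\mu_0)$ and put

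$$\theta_t=\min\{1,1/\|\hat g_t\|_H\},\qquad \mu_{t+1}=(I-\gamma\theta_t\hat g_t)_\#\mu_t,$$

$$\hat g_{t+1}=\begin{cases}g(\mu_{t+1})&\text{with probability }p,\\ \hat g_t+g_i(\mu_{t+1})-g_i(\mu_t)&\text{with probability }1-p,\end{cases}$$

where $i$ is uniform. Inequality (1) below is standard; see Salim, Sun and Richtárik.

**Lemma 1** *Assume (A1) and (A2). Let $KL(\mu|\pi)<\infty$, $\nabla f_i\in L^1(\mu)$ for all $i$, $\|v\|_H\le1/2$ and $\mu'=(I+v)_\#\mu$. Then*

$$KL(\mu'|\pi)\le KL(\mu|\pi)+\langle g(\mu),v\rangle_H+3\|v\|_H^2,\tag{1}$$

$$\|(g_i-g)(\mu')-(g_i-g)(\mu)\|_H\le\Big(12+4\int|x|\,d\mu\Big)\|v\|_H.\tag{2}$$

**Proof 1** By (A2), $|v(x)|\le2\|v\|_H$, $\|Jv(x)\|_{HS}\le\|v\|_H$ and $\|k_x-k_y\|\le|x-y|$. So $I+v$ is a diffeomorphism, and the change in KL equals

$$\int\big[F(x+v(x))-F(x)-\log\det(I+Jv(x))\big]\,d\mu.$$

Now (1) follows from smoothness and $-\log\det(I+J)\le-\operatorname{tr}J+\|J\|_{HS}^2$, valid for $\|J\|_{HS}\le1/2$.

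For (2), put $u=\nabla f_i-\nabla F$, so that $(g_i-g)(\mu)=\int k_xu(x)\,d\mu$. The field $u$ is 2-Lipschitz and $|u(x)|\le2+2|x|$. Hence $\|k_yu(y)-k_xu(x)\|_H\le(6+2|x|)|y-x|$. Take $y=x+v(x)$ and integrate. ∎

The moment in (2) comes from the motion of $k_x$. It has no counterpart in Euclidean PAGE.

**Theorem 1** *Let $\epsilon\le1/2$. A transport method attains $\mathrm{KSD}\le\epsilon$ with probability at least $0.7$ using*

*(a) $O(n+\sqrt n\,\Delta^3\epsilon^{-2})$ queries on $\mathcal C(\beta,\Delta)$, if $\beta\ge1$;*

*(b) $O(n\Delta\epsilon^{-2})$ queries under (A1)–(A3) alone.*

**Proof 2** For (a), take $p=1/n$ and $\gamma=1/(120\sqrt n\Delta^2)$. We use Sun's Lyapunov function

$$\Phi_t=KL(\mu_t|\pi)+\frac{\gamma}{2p}\|e_t\|_H^2,\qquad e_t=\hat g_t-g(\mu_t).$$

It decreases only in conditional expectation, so we stop at the first time $t^*$ with $\Phi_t>10\Delta$. For $t<t^*$, the Donsker–Varadhan inequality and (A4) give

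$$\int|x|\,d\mu_t\le1+\int|x|^\beta d\mu_t\le1+\Delta(10\Delta+\Delta)\le12\Delta^2.$$

The increment of $e_t$ in the second branch has mean zero. So (2), with $M=60\Delta^2$, gives

$$\mathbf E_t\|e_{t+1}\|_H^2\le(1-p)\big(\|e_t\|_H^2+M^2\gamma^2\theta_t^2\|\hat g_t\|_H^2\big).$$

Combine this with (1) and $2\langle g,\hat g\rangle=\|g\|^2+\|\hat g\|^2-\|e\|^2$:

$$\mathbf E_t\Phi_{t+1}\le\Phi_t-\frac{\gamma\theta_t}2\Big[\|g(\mu_t)\|_H^2+\Big(1-6\gamma-\frac{1-p}pM^2\gamma^2\Big)\|\hat g_t\|_H^2\Big].$$

The inner parenthesis is at least $1/2$, and $\theta_t\|\hat g_t\|_H^2>1$ whenever $\theta_t<1$. Therefore

$$\mathbf E_t\Phi_{t+1}\le\Phi_t-\frac\gamma2\min\{\|g(\mu_t)\|_H^2,\,1/2\}.$$

Since $\Phi_0\le\Delta$, the maximal inequality gives $\mathbf P(t^*<\infty)\le0.1$. Summation gives

$$\sum_t\mathbf P\big(t<t^*,\ \|g(\mu_t)\|_H>\epsilon\big)\le\frac{2\Delta}{\gamma\epsilon^2}.$$

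A uniformly chosen iterate among the first $T=\lceil20\Delta/(\gamma\epsilon^2)\rceil$ thus fails with probability at most $0.2$. The expected cost is at most $n+T(pn+2)$. Stopping at ten times this cost adds at most $0.1$ to the failure probability.

For (b), take $p=1$ and $\gamma=1/24$. Then $e_t=0$, and the same proof uses neither (2) nor (A4). ∎

## 3 Main Proof

Both lower bounds use the next lemma, which is proved in Section 4. A *local query* $(i,x)$ returns the restriction of $f_i$ to the ball $B(x,\epsilon)$.

**Lemma 2** *There are absolute constants $\epsilon_0,c_0>0$ such that the following holds for $\epsilon\le\epsilon_0$ and $1\le n\le\epsilon^{-2}\ell^{-10}$. In some dimension $2\le d\le C\ell^2$ there are a smooth function $U\ge0$ and random smooth functions $V_1,\dots,V_n$ such that:*

*(a) $U(0)=0$, $\|\nabla^2U\|\le0.1$ and $\big|U-c_0|x|^2\big|\le1$. Also $|V_i|,|\nabla V_i|,\|\nabla^2V_i\|\le0.1$.*

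*(b) Put $f_i=U-V_i$, and let a randomized algorithm make at most $c\sqrt n\,\epsilon^{-2}\ell^{-8}$ local queries. With probability at least $0.9$, every queried point satisfies $|\nabla F(x)|\ge4\epsilon$.*

**Theorem 2** *Take $\epsilon,n,d$ as in Lemma 2 and $N\le c\sqrt n\,\epsilon^{-2}\ell^{-8}$. Let $\mu_0$ be uniform on $B(0,\epsilon/3)$, and let*

$$k(x,y)=e^{-|x-y|^2/2h^2},\qquad h\ge\max\{NR,\,2d/\epsilon\}.$$

*For every transport method with $N$ queries there are $f_1,\dots,f_n$ such that, with probability at least $0.9$, $\mathrm{KSD}(\mu_t|\pi)>\epsilon$ for all $1\le t\le N$. The instance belongs to $\mathcal C(\beta,C\ell^3)$ for every $\beta\le2$.*

**Proof 3** Take $f_i$ from Lemma 2. Conditions (A1) and (A2) are immediate. Since $|F-c_0|x|^2|\le2$, the density of $\pi$ is within an absolute factor of that of $N(0,I/2c_0)$. This gives (A4), and also

$$KL(\mu_0|\pi)\le d\log(2\sqrt d/\epsilon)+Cd\le C\ell^3.$$

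We have $\|k_x-k_y\|\le|x-y|/h$, so each map $I+v_t$ is $(1+1/N)$-Lipschitz. Let $z_t$ be the image of the origin under the composition that produces $\mu_t$. Then $\mu_t$ is supported in $B(z_t,\epsilon)$, and one local query $(i_t,z_t)$ determines $g_{i_t}(\mu_t)$.

By Lemma 2, with probability at least $0.9$ we have $|\nabla F(z_t)|\ge4\epsilon$ for all $t$. Moreover,

$$\|g(\mu_t)-k_{z_t}\nabla F(z_t)\|_H\le\epsilon+\frac\epsilon h|\nabla F(z_t)|+\frac{\sqrt d}h .$$

On that event, $\|g(\mu_t)\|_H\ge3\epsilon-\epsilon-\epsilon/2>\epsilon$. Averaging over the $V_i$ gives a fixed instance. ∎

For heavier tails we add light clouds of mass, called probes, far from the origin. They travel with the main cloud, and the kernel lets each one detect whether the displacement lies in a given small cube. Tilting $f_i$ near the probes then adds to $g_i$ a large vector that depends on the cube and sums to zero over $i$. As in additive secret sharing, all $n$ components are needed to cancel it. A probe of mass $m$ must sit at distance of order $1/m$, so it costs about $m^{1-\beta}$ in KL.

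**Theorem 3** *Let $0<\beta<1$, $\epsilon\le\epsilon_0$, $n\ge2$ and $N\le c\,n\epsilon^{-2}\ell^{-8}$. There are a rank-one kernel $k$ and a measure $\mu_0$, depending on $\beta,\epsilon,n,N,R$, with the following property. For every transport method with $N$ queries there are $f_1,\dots,f_n$, giving an instance in $\mathcal C(\beta,C_\beta\ell^3)$, on which the output has $\mathrm{KSD}>\epsilon$ with probability at least $0.8$.*

**Proof 4** *Step 1: the target.* Take $U$ and the random $V$ from Lemma 2 with one component. Put $X=2NR+2$ and $s_0=1+\max_{|x|\le X}U$. Define $\Psi$ by

$$\Psi(0)=0,\qquad \Psi'(s)=\min\{1,(s_0/s)^{1-\beta/2}\}.$$

Fix a smooth cutoff $0\le\chi\le1$, equal to 1 on $B(0,1)$ and supported in $B(0,2)$, whose gradient and Hessian are bounded by an absolute constant. For a large $Y_0\ge X$, set

$$F(x)=\Psi(U(x))-\chi(x/Y_0)V(x).$$

Then $F=U-V$ on $B(0,X)$. We have $|\Psi''(s)|\le1/s$, $|\nabla U|^2\le U/5$ and $s^{\beta/2}-1\le\Psi(s)\le\frac2\beta s_0s^{\beta/2}$. Hence $\nabla F$ is $\frac12$-Lipschitz, and

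$$|\nabla F|\le G:=\sqrt{s_0}+1,\qquad c_0|x|^\beta-3\le F(x)\le C'(1+|x|^\beta),\tag{3}$$

where $C'$ depends only on $s_0$ and $\beta$. The lower bound in (3), together with $F\le C$ on $B(0,1)$, gives $|\log\int e^{-F}|\le C_\beta d\log d$. It also gives (A4) with $\Delta=C_\beta\ell^3$.

*Step 2: the kernel and the initial measure.* Put $A=100NnG$, $J=100Nd$ and $\delta=1/(4J)$. For independent standard Gaussian vectors $\zeta_1,\dots,\zeta_n$ in $\mathbb R^d$ with average $\bar\zeta$, let

$$\xi=(\xi_i)_{i\le n},\qquad \xi_i=A(\zeta_i-\bar\zeta).$$

Choose $A'$ with $\mathbf P(\max_i|\xi_i|>A')\le1/(100N)$.

Consider the countably many axis-parallel cubes $Q$ that have rational vertices, have side $\varrho_Q\le1/d$, and meet $B(0,NR)$. For each, fix a smooth $0\le\psi_Q\le1$ that vanishes outside $Q$ and equals 1 at points of $Q$ at distance at least $\delta\varrho_Q$ from $\partial Q$. Choose $0<\tau_Q\le\delta\varrho_Q/(2NR)$ so small that all partial derivatives of $\tau_Q\psi_Q$ of orders 0 to 4 are bounded by $1/(2d)$.

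Enumerate the pairs consisting of a cube and a sign as $(Q_j,s_j)$, $j\ge1$. Write $\tau_j,\varrho_j,\psi_j$ for the data of $Q_j$. For a mass $m_j>0$ and a large absolute constant $C_1$, put

$$Y_j=\frac{C_1A'}{m_j\tau_j},\qquad a_j=(4Y_j,0,\dots,0),\qquad \mu^j=\text{uniform law on }B(a_j,\delta\varrho_j/2).$$

Choose the $m_j$ one after another, so small that for every $V$,

$$Y_j\ge4Y_{j-1},\qquad m_j\le\frac{2^{-j}\epsilon}{3G},\qquad m_jKL(\mu^j|\pi)\le2^{-j}.\tag{4}$$

This is possible because (3) bounds $KL(\mu^j|\pi)$ by $C_j(1+m_j^{-\beta})$, with $C_j$ independent of $m_j$ and $V$, and because $\beta<1$. The balls $B(a_j,2Y_j)$ are disjoint from each other and from $B(0,2Y_0)$.

Let $\mu^0$ be uniform on $B(0,\epsilon)$, let $m_0=1-\sum_{j\ge1}m_j\ge0.9$, and define

$$\mu_0=\sum_{j\ge0}m_j\mu^j,\qquad \phi(x)=1+\sum_{j\ge1}s_j\tau_j\psi_j(x-a_j),\qquad k(x,y)=\phi(x)\phi(y).$$

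These depend neither on $V$ nor on the method. Condition (A2) holds by the choice of $\tau_Q$. By convexity and (4), $KL(\mu_0|\pi)\le KL(\mu^0|\pi)+1\le C_\beta\ell^3$, so (A3) holds.

The space $H$ consists of the fields $\phi u$ with $u\in\mathbb R^d$, with norm $|u|$. Identifying $\phi u$ with $u$, we have

$$g_i(\mu)=\int(\phi\nabla f_i-\nabla\phi)\,d\mu.$$

Let $z_t$ be the sum of the vectors $u$ used in the composition that produces $\mu_t$, so $|z_t|\le NR$. The cloud $\mu^0$ stays where $\phi=1$ and is translated exactly by $z_t$. For $j\ge1$, the image $\mu^j_t$ of $\mu^j$ stays in $B(a_j,X)$. Each point $x$ of its support satisfies

$$|x-a_j-z_t|\le\delta\varrho_j/2+NR\tau_j\le\delta\varrho_j.\tag{5}$$

Consequently,

$$g(\mu_t)=\Gamma(z_t)+b_t,\qquad \Gamma(z)=m_0\int\nabla F(z+x)\,\mu^0(dx),$$

where $b_t$ is the contribution of the probes. It is determined by the steps taken, without knowledge of $V$, and $|b_t|\le\epsilon$ by (4). One local query to $U-V$ at $z_t$ determines $\Gamma(z_t)$. Also,

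$$|\nabla F(z_t)|\ge4\epsilon\quad\Longrightarrow\quad\mathrm{KSD}(\mu_t|\pi)\ge0.9\cdot3\epsilon-\epsilon>\epsilon.\tag{6}$$

*Step 3: the components.* Take a rational grid of side $\varrho\le1/d$, and let $\mathcal G$ be the finite set of its cubes that meet $B(0,NR)$. For $Q\in\mathcal G$, take vectors $\xi_{Q,i}$ with $\sum_i\xi_{Q,i}=0$ and $|\xi_{Q,i}|\le A'$. Define

$$f_i(x)=F(x)+\sum_{j:\,Q_j\in\mathcal G}\frac{s_j}{2m_j\tau_j}\,\langle\xi_{Q_j,i},x-a_j\rangle\,\chi\Big(\frac{x-a_j}{Y_j}\Big).$$

The average of the $f_i$ is $F$. The added terms have disjoint compact supports away from the origin, and their Hessians are bounded by $C/C_1\le1/2$. So (A1) holds.

The cutoff equals 1 on the corresponding probe, which gives

$$g_i(\mu_t)-g(\mu_t)=\sum_{j:\,Q_j\in\mathcal G}\frac{s_j\,\xi_{Q_j,i}}{2\tau_j}\int\big(1+s_j\tau_j\psi_j(x-a_j)\big)\,\mu^j_t(dx).$$

The constant terms cancel between the two signs of each cube. Call $z_t$ *interior* if its distance from every grid hyperplane is at least $2\delta\varrho$. In that case, by (5), $\psi_j(x-a_j)$ is identically 1 on probe $j$ if $z_t\in Q_j$, and identically 0 otherwise. Hence, exactly,

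$$g_i(\mu_t)=g(\mu_t)+\xi_{Q,i}\qquad\text{for interior }z_t\in Q.\tag{7}$$

*Step 4: an ideal experiment.* Fix a method. Draw $V$ and independent copies $\xi^1,\dots,\xi^N$ of $\xi$. Answer query $t$ by $g(\mu_t)+\xi^l_{i_t}$, where $z_t$ is the $l$-th distinct point visited. We simulate this experiment with few local queries.

Since $b_t$ is known, it suffices to produce the vectors $y_i=\Gamma(z)+\xi_i^l$ attached to each visited point $z$. Given $V$, they have the law of independent $N(0,A^2I)$ vectors conditioned on having sum $n\Gamma(z)$. After $j$ of them have been revealed, with sum $\Sigma$, a new one has law

$$N\Big(\frac{n\Gamma(z)-\Sigma}{n-j},\ A^2\Big(1-\frac1{n-j}\Big)I\Big).$$

For $j\le n-2$, the simulator samples this law with $\Gamma(z)$ replaced by 0. This changes it by at most $nG/A$ in total variation. For $j=n-1$, it makes a local query at $z$ and returns $n\Gamma(z)-\Sigma$. A repeated pair $(z,i)$ receives its stored value. Finally, the simulator makes a local query at the point $z_t$ of the output.

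There are at most $N/n+1$ local queries, which is within the budget of Lemma 2. The total error in variation is at most $NnG/A=0.01$. By Lemma 2 and (6), the method succeeds in the ideal experiment with probability at most $0.11$.

*Step 5: realizing the experiment.* The law of the ideal run involves no grid. Choose a rational $\varrho\le1/d$ such that, with probability at least $0.99$, any two distinct points $z_t$ of this run are more than $\varrho\sqrt d$ apart.

Consider the $J$ grids whose hyperplanes have coordinates in $\varrho(\mathbb Z+l/J)$, for $0\le l<J$. Each of the $Nd$ coordinates of $z_1,\dots,z_N$ is at distance less than $2\delta\varrho=\varrho/(2J)$ from at most one of these sets. So for one of the grids, all $z_t$ are interior with probability at least $0.99$. Use this grid in Step 3.

Give its cubes independent copies of $\xi$, replacing by zero any copy with $\max_i|\xi_i|>A'$. Reveal the copies as the cubes are first visited, and couple the $l$-th one with $\xi^l$. By (7), the real and ideal runs agree unless two distinct points are too close, a point is not interior, or some $\xi^l$ is too large. These events have total probability at most $0.03$ in the ideal run.

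The method therefore succeeds on the random instance with probability at most $0.14$. Averaging gives a fixed instance. ∎

In this example $\int|\nabla F|\,d\mu_0\le1$, while $\int|\nabla f_i|\,d\mu_0$ is finite but large. Sun's step size depends on integrals of both kinds. The example shows that the dependence on the component integrals cannot be removed by any transport method.

## 4 Key Inequality

It remains to prove Lemma 2. The function is a smooth binary counter whose digits live at geometric scales, in the spirit of Whitney's 1935 function that is nonconstant on a connected set of critical points. Hidden random directions and the soft projection $\rho$ come from Carmon, Duchi, Hinder and Sidford (arXiv:1710.11606). Spreading each direction over all components is the idea of Peng, Tang and Jia.

**Proof 5 (of Lemma 2)** *Step 1: construction.* For an integer $K$, put

$$\eta=n^{-1/4}2^{-K/2},\qquad r=\sqrt n\,\eta .$$

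Choose the largest $K$ with $c_1\eta K^{-4}\ge4\epsilon$, where $c_1\le1$ is the absolute constant obtained in Step 3. Then $2^KK^8\asymp n^{-1/2}\epsilon^{-2}$ and $K\asymp\ell$. For small $\epsilon$, the bound on $n$ gives $r^2\le1/K$, and also $\epsilon\le r/100$. In particular $n\le4^K$. Define

$$q=\lceil\log_2(2K)\rceil,\qquad r_j=\max\{2^{-j/2},r\},\qquad S_j=(2+1/K)^{-j},\qquad \alpha_j=\frac{\eta r_j}{64K}.$$

For $j\le K$ we have $2^{-j-1}\le S_j\le2^{-j}$ and $\eta r_j\le2^{-j}$. Also $r_j\le1$ and $\sum_{j<K}r_j^2\le3$.

Consider the binary tree whose internal nodes are the binary words of length less than $K$ without $q$ consecutive ones. Their other children are the leaves. Apart from $1^q$, each leaf has a unique form $\lambda=\nu01^l$ with $0\le l\le q$. We call $\nu$ its *successor*.

List the tree from left to right (in-order) as $\lambda_1,\nu_1,\lambda_2,\nu_2,\dots$. Then $\nu_l$ is the successor of $\lambda_l$, and $\lambda_{l+1}$ lies in the subtree of $\nu_l1$. The root is $\nu_T$, where $T$ is the number of leaves beginning with 0. Counting words of length $K$ without $q$ consecutive ones gives

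$$T\ge2^{K-1}(1-K2^{-q})\ge2^{K-2}.$$

Let $D$ be a large constant multiple of $K$, and write $x=(x_0,\dots,x_{K-1})\in(\mathbb R^D)^K$. For internal $\nu$, draw independent *shares* $w_{\nu,i}\sim N(0,I_D/D)$, and set

$$w_\nu=\frac1{\sqrt n}\sum_iw_{\nu,i},\qquad \rho(y)=\frac y{\sqrt{1+|y|^2}},\qquad z_\nu(x)=\big\langle w_\nu,\rho(x_{|\nu|}/r_{|\nu|})\big\rangle .$$

Let $E$ be the event that $0.9\le|w_\nu|\le1.1$ and $|w_{\nu,i}|\le2$ for all $\nu,i$. Gaussian concentration and a union bound give $\mathbf P(E)\ge0.99$. Off $E$ we set $V_i=0$. Steps 2 and 3 are carried out on $E$.

Fix smooth monotone functions $a,b,\omega:\mathbb R\to[0,1]$ as follows. The functions $a$ and $b$ have disjoint supports, with $a=1$ on $(-\infty,0.2]$ and $b=1$ on $[0.4,\infty)$. The function $\omega$ vanishes on $(-\infty,0.1]$ and has $\omega'\ge1$ on $[0.2,0.4]$.

Put $W_{1^q}=0$. For a leaf $\lambda$ with successor $\nu$, put $W_\lambda=\alpha_{|\nu|}(2+z_\nu)$. For internal $\nu$, put

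$$W_\nu=a(z_\nu)W_{\nu0}+b(z_\nu)W_{\nu1}+S_{|\nu|+1}\Big(1-a(z_\nu)+\frac{\omega(z_\nu)}K\Big).\tag{8}$$

If the successor of $\lambda$ has length $j$, then $4\alpha_j\le2^{-j}/(16K)\le2^{-j-q-2}\le S_{|\lambda|}$. Induction in (8) now gives, for every node,

$$0\le W_\nu\le S_{|\nu|}.\tag{9}$$

Let $W$ be the function at the root. Define $W^i$ by the same recursion (8), with each nonzero leaf value replaced by

$$\alpha_j\big(2+\sqrt n\,\langle w_{\nu,i},\rho(x_j/r_j)\rangle\big),\qquad j=|\nu|.$$

The recursion is affine in the leaf values, so $\frac1n\sum_iW^i=W$.

Fix a smooth convex $\Theta$ that vanishes on $[0,1]$ and satisfies $\Theta(s)=s-2$ for $s\ge3$. For a small absolute constant $c_0$, set

$$U=c_0\sum_{j<K}r_j^2\,\Theta(|x_j|^2/r_j^2),\qquad V_i=c_0K^{-3}W^i.$$

*Step 2: smoothness.* The claims about $U$ follow from $|\Theta(s)-s|\le2$, $\sum r_j^2\le3$ and the block-diagonal form of $\nabla^2U$.

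Expand (8) into one term per node, each multiplied by the factors $a$ or $b$ of its ancestors. Since $a$ and $b$ have disjoint supports, near any point only the terms along one path can be nonzero. There are at most $K+1$ of them.

Each term is a constant times at most $K+1$ factors bounded by 1. Their gradients are at most $C/r_*$ and their Hessians at most $C/r_*^2$, where $r_*$ is the smallest scale occurring in the term. We check that the constant is at most $Cr_*^2$.

- For an internal node, it is at most $2S_{|\nu|+1}\le r_{|\nu|}^2=r_*^2$.
- For a leaf with successor of length $j$, it is at most $4\sqrt n\,\alpha_j=rr_j/(16K)$. Here $r_*\ge r$ and $r_*\ge2^{-q/2}r_j\ge r_j/(2\sqrt K)$.

Thus $W^i$, its gradient and its Hessian are bounded by $CK^3$. This proves (a).

*Step 3: the key inequality.* We claim that

$$z_\emptyset(x)<0.2\quad\Longrightarrow\quad|\nabla F(x)|\ge c_1\eta K^{-4}\ge4\epsilon.\tag{10}$$

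Walk down from the root. Go left if $z_\nu<0.2$, go right if $z_\nu>0.4$, and otherwise stop.

Suppose the walk stops at an internal node $\nu$ of length $j$. Near $x$, the function $W$ equals $W_\nu$ plus a function of the earlier blocks. It depends on $x_j$ only through $z_\nu$, and

$$\frac{\partial W}{\partial z_\nu}=-a'\,(S_{j+1}-W_{\nu0})+b'\,W_{\nu1}+a\,\frac{\partial W_{\nu0}}{\partial z_\nu}+\frac{S_{j+1}\,\omega'}K .$$

The first two terms are nonnegative by (9). The third is nonnegative because $z_\nu$ enters $W_{\nu0}$ only through the value of its last leaf. So the derivative is at least $S_{j+1}/K\ge\alpha_j$.

Otherwise the walk reaches a leaf $\lambda$ beginning with 0. Let $\nu$ be its successor and $j=|\nu|$. The walk turned left at $\nu$, so $z_\nu<0.2$. Near $x$, the function $W$ equals $W_\lambda$, plus a constant, plus the $\omega$-terms of the ancestors. Again it depends on $x_j$ only through $z_\nu$, with derivative at least $\alpha_j$.

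In both cases we have a node $\nu$ with $z_\nu\le0.4$ and

$$\kappa:=K^{-3}\frac{\partial W}{\partial z_\nu}\ge\frac{\eta r_j}{64K^4}.$$

Put $y=x_j/r_j$, $s=\sqrt{1+|y|^2}$ and $\Lambda=\kappa/(r_js)$. Split $w_\nu=w_\parallel+w_\perp$ along $y$, arbitrarily if $y=0$. Then

$$c_0^{-1}\nabla_{x_j}F=2r_j\Theta'(|y|^2)\,y-\Lambda\,(w_\perp+s^{-2}w_\parallel).\tag{11}$$

If $|y|\le1$, the first term vanishes and the norm is at least $0.45\Lambda$.

If $|y|>1$, put $\bar w=\langle w_\nu,y/|y|\rangle=z_\nu s/|y|<0.6$. Since $|w_\nu|\ge0.9$, either $|w_\perp|\ge1/2$ or $\bar w\le-0.7$. The tangential part of (11) has norm $\Lambda|w_\perp|$, and its radial part is $2r_j\Theta'|y|-\Lambda s^{-2}\bar w$.

- For $|y|\le2$, one of these is at least $\Lambda/10$.
- For $|y|>2$, the radial part is at least $4r_j-\Lambda\max\{\bar w,0\}$. If this is less than $r_j$, then $\bar w>0$ and $\Lambda\ge r_j$, so the tangential part is at least $r_j/2$.

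We have $\Lambda\ge\eta/(64\sqrt5K^4)$ for $|y|\le2$, and $r_j\ge\eta$ always. This proves (10).

*Step 4: the directions stay hidden.* Consider an auxiliary game with phases $m=1,\dots,T$, each of $n'=\lceil n/10^4\rceil$ queries. In phase $m$, answer a query $(i,x)$ using the formula for $f_i$ in which the arguments of $a,b,\omega$ at all nodes $\nu_l$ with $l\ge m$ are replaced by 0. Reveal also $w_{\nu_m,i}$. At the end of the phase, reveal all shares of $\nu_m$.

For $l>m$, the leaf $\lambda_l$ lies under $\nu_{l-1}1$ and so has coefficient zero. The answer therefore depends only on the shares of $\nu_1,\dots,\nu_{m-1}$ and on $w_{\nu_m,i}$. Hence the unrevealed shares remain independent Gaussians given the past. On $E$, the answer is the true one provided that

$$z_{\nu_l}\le0.1\ \text{ on }B(x,\epsilon)\ \text{ for all }l\ge m.\tag{12}$$

Fix a query in phase $m$ and an index $l\ge m$. Write $w_{\nu_l}=w'+w''$, where $w'$ collects the shares revealed before this query. For $l>m$ we have $w'=0$. For $l=m$ it involves fewer than $n/10^4$ shares, which are i.i.d. in their order of revelation. A union bound over their number gives $|w'|\le0.02$, except with probability $ne^{-cD}$.

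Given the past and the query, the contribution of $w''$ to $z_{\nu_l}(x)$ is a centered Gaussian of variance at most $1/D$. It is at most $0.02$, except with probability $e^{-cD}$. On $E$, the function $z_{\nu_l}$ differs from $z_{\nu_l}(x)$ by at most $1.1\epsilon/r\le0.011$ on the ball. Together these bounds give (12).

There are at most $2^K$ internal nodes and $n2^K$ queries, and $n\le4^K$. So for $D$ a large enough multiple of $K$, the event $E$ and all conditions (12) hold together with probability at least $0.9$.

On this event the true and auxiliary games coincide. Since the root is $\nu_T$, every query has $z_\emptyset\le0.1$, and (10) applies. The number of queries covered is

$$n'T\ge n2^{K-2}/10^4\ge c\sqrt n\,\epsilon^{-2}\ell^{-8}.$$

This proves (b). ∎

Let $N^*$ be the least $N$ such that, for every $k$ and $\mu_0$, some transport method with $N$ queries attains $\mathrm{KSD}\le\epsilon$ with probability at least $1/2$ on all instances of $\mathcal C(\beta,\Delta)$ having that $k$ and $\mu_0$.

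**Theorem 4** *Let $0<\beta\le2$, $1\le R<\infty$, $\epsilon\le\epsilon_0$ and $2\le n\le\epsilon^{-2}\ell^{-10}$. Take $\Delta=C_\beta\ell^3$ with $C_\beta$ sufficiently large. Then, for a constant $C'_\beta$,*

$$c\,\frac{\sqrt n}{\epsilon^2\ell^{8}}\le N^*\le C'_\beta\,\frac{\sqrt n\,\ell^{9}}{\epsilon^2}\qquad\text{if }1\le\beta\le2,$$

$$c\,\frac{n}{\epsilon^2\ell^{8}}\le N^*\le C'_\beta\,\frac{n\,\ell^{3}}{\epsilon^2}\qquad\text{if }0<\beta<1.$$

**Proof 6** The first line follows from Theorems 1(a) and 2, since $n\le\sqrt n\,\epsilon^{-2}$. The second follows from Theorems 1(b) and 3. ∎
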